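\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Nonlinear Eigenvectors as Contact Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two theorems of Laubmann, Friedrich, and Tenbrinck on eigenproblems for convex functionals in reflexive Banach spaces. The equivalence of the primal and the dual eigenproblem is read off from one symmetric identity, as in Toland's duality. For absolutely \(p\)-homogeneous functionals with compact sublevel sets, we show that every cluster point of the inverse power method is an eigenvector. The proof takes the supremum of the dual iterates instead of their limit. This supremum touches both functionals from below at each cluster point, and so provides a common subgradient. Subsequential convergence in the energy norm follows if the energy space is reflexive and has the Radon--Riesz property. The original proof uses the latter property implicitly, and we show by an example that it cannot be omitted in infinite dimensions.
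\end{abstract}

\tableofcontents

\section{Introduction}\label{sect:intro}

The eigenvectors of a positive definite matrix are the points at which an ellipsoid is tangent to a concentric sphere. Replacing the two quadratic forms by convex functionals leads to nonlinear eigenproblems, which describe balanced graph cuts \cite{HB} as well as extremals of Sobolev inequalities \cite{HL}. In this paper we use the picture of tangency to simplify two basic results about such problems.

We adopt the setting of Laubmann, Friedrich, and Tenbrinck \cite{LFT}. Let \((X,\|\cdot\|_X)\) be a real reflexive Banach space, and write \(\Gamma_0(X)\) for the proper, convex, lower semi-continuous functionals on it. Fix \(1<p<\infty\) and \(q=\frac{p}{p-1}\). We consider \(J,H\in\Gamma_0(X)\) such that \(H=\frac1p|\cdot|_H^p\) for a norm \(|\cdot|_H\) on \(X\) and, for some \(c>0\),
\begin{equation}\label{eq:growth}
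H\le c\,J .
\end{equation}
The Rayleigh quotient and its dual are \(R=J/H\) and \(R_*=J^*/H^*\), where \(J^*\) and \(H^*\) are the Fenchel conjugates.

\begin{definition}[Primal and dual eigenvectors]\label{def:eigen}
A vector \(u\in X\setminus\{0\}\) is a \emph{\(p\)-eigenvector} of \(J\) with subgradient \(\zeta\) and eigenvalue \(\lambda\) if
\begin{equation}\label{eq:P}\tag{P}
\zeta\in\partial J(u)\cap\lambda\,\partial H(u)\qquad\text{and}\qquad \lambda=R(u).
\end{equation}
A vector \(\zeta\in X^*\setminus\{0\}\) is a \emph{\(q\)-eigenvector} of \(J^*\) with subgradient \(u\) and eigenvalue \(\mu\) if
\begin{equation}\label{eq:D}\tag{D}
u\in\partial J^*(\zeta)\cap\mu\,\partial H^*(\zeta)\qquad\text{and}\qquad \mu=R_*(\zeta).
\end{equation}
\end{definition}

Thus an eigenvector is a \emph{contact point} of \(J\) and \(\lambda H\): the two functionals have the same value and a common subgradient there. By \eqref{eq:growth}, primal eigenvalues are positive.

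\begin{example}\label{ex:plap}
For a bounded domain \(\Omega\), take \(X=W_0^{1,p}(\Omega)\), \(J(u)=\frac1p\|\nabla u\|_{L^p}^p\), and \(|u|_H=\|u\|_{L^p}\). Then \eqref{eq:P} is the equation \(-\Delta_pu=\lambda|u|^{p-2}u\).
\end{example}

\subsection*{Related work and contributions}

The paper \cite{LFT} has two theorems. Its Theorem~1 says that \eqref{eq:P} and \eqref{eq:D} are equivalent for \(\mu=\lambda^{1-q}\). Its Theorem~2 concerns \(J=\frac1p|\cdot|_J^p\) under a compact embedding assumption. It says that a subsequence of the inverse power method converges to an eigenvector in \(|\cdot|_H\) and in the energy norm \(|\cdot|_J\). We treat both theorems and keep their numbering.

For homogeneous functionals, dual eigenproblems were studied earlier in \cite{BK,TZ}; see \cite{Zhang} for recent developments. The proof in \cite{LFT} for general \(J\) transfers the two inclusions separately and then relates the Rayleigh quotients by a computation with the Euler identities of \(H\) and \(H^*\). We observe that the theorem is the case of critical value zero in Toland's correspondence \cite{Toland78,Toland79} between critical points of \(J-G\) and of \(G^*-J^*\), with \(G=\lambda H\). This removes the computation. The mechanism is Toland's, and we write it out in full.

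Our main contribution is the proof of the convergence theorem. That power methods improve the Rayleigh quotient at each step is well known, see Boyd \cite{Boyd}, Hein and B\"uhler \cite[Lemma~3.1]{HB}, Hynd and Lindgren \cite[Lemma~3.2]{HL}, and Ercole \cite[Lemma~4]{Ercole}. Our estimate \eqref{eq:Jbound} is a form of their argument. The difficulty is to identify a cluster point as an eigenvector, because the iteration links \(u^k\) to \(u^{k+1}\) and only a subsequence converges. The closest earlier works proceed as follows.
\begin{itemize}
\item In \(\R^n\), Hein and B\"uhler \cite[Theorem~3.1]{HB} show that otherwise some vector has Rayleigh quotient below \(\lim_k R(u^k)\). A further argument is needed to reach a contradiction, since this limit need not be the minimum of \(R\).
\item Ercole \cite[Lemma~5]{Ercole} assumes uniform convexity and continuous single-valued operators. He proves strong convergence of a subsequence, repeats this for the shifted subsequence, passes to the limit in the iteration, and identifies the two limits by the equality case of a H\"older-type inequality. Hynd and Lindgren \cite{HL} also use shifted subsequences, for strictly convex functionals and the least eigenvalue.
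\item The proof in \cite{LFT} follows three sequences in four norms. It uses compactness of the embedding and of its adjoint, and twice upgrades weak to strong convergence. The same authors give a shorter proof for a variant of the method in \cite[Proposition~2.3]{LFT2}, using weak compactness and the Radon--Riesz property in the dual space. Both proofs assign the same subsequential limit to \(u^k\) and \(u^{k+1}\), which is not always possible (Remark~\ref{rem:shift}).
\end{itemize}

We replace these limit arguments by one observation. If \(\zeta^k\) are the dual iterates and \(\lambda=\lim_kR(u^k)\), then
\[
x\mapsto\frac{\lambda}{p}\,\sup_k|\langle\zeta^k,x\rangle|^p
\]
lies below both \(J\) and \(\lambda H\), and it agrees with both at every cluster point. Any of its subgradients at such a point solves \eqref{eq:P}. This needs a single subsequence, and no dual limit, shifted sequence, smoothness, or strict convexity. Passing subgradients from a touching minorant is the usual way to treat ground states, where \(\lambda H\) itself is the minorant \cite[Proposition~2.3]{HL}, and suprema of linearizations are familiar from cutting-plane methods \cite{Kelley}. We have not seen them combined in this way for power methods.

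One qualification concerns convergence in \(|\cdot|_J\). Read literally, the hypotheses of \cite[Theorem~2]{LFT} force \(X\) to be finite-dimensional, and we obtain the whole conclusion. Read as intended, so that they include Example~\ref{ex:plap}, they give an eigenvector as a subsequential limit in \(|\cdot|_H\). For convergence in \(|\cdot|_J\) we then assume the Radon--Riesz property of this norm. It holds in Example~\ref{ex:plap} and is used without mention in the original proof. Proposition~\ref{prop:counter} shows that the assertion is false without it.

\subsection*{Structure of the paper}

After recalling some elementary facts, we prove the duality theorem in Section~\ref{sect:duality} and the convergence theorem in Section~\ref{sect:conv}. The two proofs are independent. Section~\ref{sect:assumptions} compares our assumptions with those of \cite{LFT} and contains the counterexample. Section~\ref{sect:conclusion} is a short summary.

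\subsection*{Notation and prerequisites}

For \(F\in\Gamma_0(X)\) we set \(\dom F=\{F<\infty\}\) and \(F^*(\zeta)=\sup_{x\in X}(\langle\zeta,x\rangle-F(x))\). For \(\zeta\in X^*\), the relation \(\zeta\in\partial F(u)\) means that \(u\) minimizes \(F-\langle\zeta,\cdot\rangle\). We use the following textbook facts \cite[Chapter~I]{ET}. The Fenchel--Young identity states that
\begin{equation}\label{eq:FY}
\zeta\in\partial F(u)\iff F(u)+F^*(\zeta)=\langle\zeta,u\rangle\iff u\in\partial F^*(\zeta).
\end{equation}
If \(F\) is finite everywhere, then it is continuous and has a subgradient at every point. In particular this applies to \(H\). Note also that \(H^*(0)=0\) and \(H^*(\zeta)>0\) for \(\zeta\neq0\), since \(t\langle\zeta,x\rangle-t^pH(x)>0\) when \(\langle\zeta,x\rangle>0\) and \(t>0\) is small.

If \(J\) is absolutely \(p\)-homogeneous, we write \(|x|_J=(pJ(x))^{1/p}\in[0,\infty]\). This is the Minkowski functional of the symmetric convex set \(\{pJ\le1\}\), and by \eqref{eq:growth} it is a norm on \(\dom J\). A normed space has the \emph{Radon--Riesz property} if \(x_k\rightharpoonup x\) and \(\|x_k\|\to\|x\|\) imply \(\|x_k-x\|\to0\). Finite-dimensional spaces and uniformly convex spaces have it.

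The next lemma is standard; compare \cite[(2.2) and Proposition~2.1]{HL}.

\begin{lemma}[Subgradients of powers of norms]\label{lem:sub}
Let \(F=H\), or let \(F=J\) be absolutely \(p\)-homogeneous. If \(v\neq0\) and \(\zeta\in\partial F(v)\), then
\[
\langle\zeta,v\rangle=|v|_F^p\qquad\text{and}\qquad
|v|_F\,|\langle\zeta,x\rangle|\le\langle\zeta,v\rangle\,|x|_F\quad\text{for all }x\in X.
\]
\end{lemma}
\begin{proof}
The vector \(v\) minimizes \(F-\langle\zeta,\cdot\rangle\). Differentiating along \(tv\) at \(t=1\) gives the identity. For \(0<|x|_F<\infty\), the inequality follows by comparing \(v\) with \(\pm|v|_F\,x/|x|_F\), where \(F\) takes the same value. For other \(x\) it is trivial.
\end{proof}

\section{Duality of contact points}\label{sect:duality}

The conjugate \(F^*\) records the intercepts of the supporting hyperplanes of \(F\). If two functionals share a supporting hyperplane, their conjugates therefore agree at its slope. In this section \(J\) need not be homogeneous.

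\begin{theorem}[Eigenvector duality]\label{thm:duality}
Let \(\lambda>0\) and \(\mu=\lambda^{1-q}\). Then \(u\) is a \(p\)-eigenvector of \(J\) with subgradient \(\zeta\) and eigenvalue \(\lambda\) exactly when \(\zeta\) is a \(q\)-eigenvector of \(J^*\) with subgradient \(u\) and eigenvalue \(\mu\).
\end{theorem}
\begin{proof}
Since \(\lambda\mu^p=\mu\), substituting \(x=\mu y\) in the definition of the conjugate gives \((\lambda H)^*=\mu H^*\). By \eqref{eq:FY} for \(J\) and for \(\lambda H\), the inclusion in \eqref{eq:P} and the inclusion in \eqref{eq:D} are each equivalent to
\[
J(u)+J^*(\zeta)=\langle\zeta,u\rangle=\lambda H(u)+\mu H^*(\zeta).
\]
When this holds, all terms are finite, so \(J(u)=\lambda H(u)\) if and only if \(J^*(\zeta)=\mu H^*(\zeta)\). Moreover, if one of \(u,\zeta\) is zero, then the right-hand side vanishes, so both are zero.
\end{proof}

\section{Common minorants and the inverse power method}\label{sect:ipm}

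From now on, \(J\) is absolutely \(p\)-homogeneous and
\begin{equation}\label{eq:C}\tag{C}
\{x\in X: |x|_J\le1\}\quad\text{is compact with respect to }|\cdot|_H.
\end{equation}
By scaling, all sublevel sets of \(J\) are then compact, so \(J\) is lower semi-continuous with respect to \(|\cdot|_H\). The hypotheses of \cite{LFT} imply \eqref{eq:C}, see Section~\ref{sect:assumptions}. Starting from \(u^0\in\dom J\) with \(|u^0|_H=1\), the inverse power method makes arbitrary choices
\begin{equation}\label{eq:ipm}\tag{IPM}
\zeta^k\in\partial H(u^k),\qquad
u^{k+1/2}\in\partial J^*(\zeta^k),\qquad
u^{k+1}=\frac{u^{k+1/2}}{|u^{k+1/2}|_H}.
\end{equation}
By Lemma~\ref{lem:sub} for \(H\),
\begin{equation}\label{eq:Hbound}
\langle\zeta^k,u^k\rangle=1\qquad\text{and}\qquad|\langle\zeta^k,x\rangle|\le|x|_H\quad\text{for all }x\in X.
\end{equation}
The scheme is well defined. Indeed, by \eqref{eq:FY} its second step means \(\zeta^k\in\partial J(u^{k+1/2})\), that is, \(u^{k+1/2}\) minimizes \(J-\langle\zeta^k,\cdot\rangle\). This functional is lower semi-continuous in \(|\cdot|_H\) and at least \(\frac1p|\cdot|_J^p-c^{1/p}|\cdot|_J\), so it has a minimizer by \eqref{eq:C}. Every minimizer lies in \(\dom J\setminus\{0\}\), because \(J(tu^k)-t<0\) for small \(t>0\).

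\subsection{Convergence to eigenvectors}\label{sect:conv}

\begin{theorem}[Convergence of the inverse power method]\label{thm:conv}
Let \(J\) be absolutely \(p\)-homogeneous, assume \eqref{eq:C}, and let \((u^k)\) be given by \eqref{eq:ipm}.
\begin{enumerate}
\item[(i)] The quotients \(R(u^k)\) are nonincreasing with limit \(\lambda>0\), and a subsequence \((u^{k_l})\) converges in \(|\cdot|_H\). The limit \(u\) of any such subsequence is a \(p\)-eigenvector of \(J\) with eigenvalue \(\lambda\), and \(|u^k|_J\to|u|_J\).
\item[(ii)] If \((\dom J,|\cdot|_J)\) is reflexive and has the Radon--Riesz property, then also \(|u^{k_l}-u|_J\to0\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:sub} to \(\zeta^k\in\partial J(u^{k+1/2})\), divide by \(|u^{k+1/2}|_H\), and use \eqref{eq:Hbound}:
\begin{equation}\label{eq:Jbound}
|u^{k+1}|_J\,|\langle\zeta^k,x\rangle|\le\langle\zeta^k,u^{k+1}\rangle\,|x|_J\le|x|_J\qquad\text{for all }x\in X.
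\end{equation}
Taking \(x=u^k\) shows that \(|u^k|_J=R(u^k)^{1/p}\) is nonincreasing. Its limit \(\sigma\) is positive by \eqref{eq:growth}, and we put \(\lambda=\sigma^p\). By \eqref{eq:Hbound} and \eqref{eq:Jbound}, the seminorm \(N(x)\coloneqq\sup_k|\langle\zeta^k,x\rangle|\) satisfies
\[
N\le|\cdot|_H,\qquad \sigma N\le|\cdot|_J,\qquad N(u^k)=1\quad\text{for all }k.
\]
In particular, \(N\) is continuous with respect to \(|\cdot|_H\).

By \eqref{eq:C}, a subsequence of \((u^k)\) converges in \(|\cdot|_H\), and any such limit \(u\) has \(|u|_J\le\sigma\). By continuity \(N(u)=|u|_H=1\), whence also \(|u|_J\ge\sigma N(u)=\sigma\). Thus the continuous convex functional \(M\coloneqq\frac\lambda pN^p\) satisfies
\[
M\le J,\qquad M\le\lambda H,\qquad M(u)=J(u)=\lambda H(u).
\]
Take any \(\zeta\in\partial M(u)\). Since \(u\) minimizes \(M-\langle\zeta,\cdot\rangle\), it also minimizes \(J-\langle\zeta,\cdot\rangle\) and \(\lambda H-\langle\zeta,\cdot\rangle\). This proves \eqref{eq:P}.

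(ii) The sequence \((u^{k_l})\) is bounded in the reflexive space \((\dom J,|\cdot|_J)\), which embeds continuously into \((X,|\cdot|_H)\). Its only possible weak subsequential limit is therefore \(u\), so \(u^{k_l}\rightharpoonup u\). As \(|u^{k_l}|_J\to|u|_J\), the Radon--Riesz property gives the claim.
\end{proof}

\begin{remark}[Consecutive iterates]\label{rem:shift}
The proof never compares the limits of \(u^{k_l}\) and \(u^{k_l+1}\), and they may differ along every convergent subsequence. Let \(|\cdot|_J\) and \(|\cdot|_H\) both be the maximum norm on \(\R^2\). Then \(u^k=(1,(-1)^k/2)\), \(\zeta^k=(1,0)\), and \(u^{k+1/2}=u^{k+1}\) satisfy \eqref{eq:ipm}, while \(|u^{k+1}-u^k|_H=1\) for all \(k\).
\end{remark}

\begin{remark}[Dual-norm power method]
In the method of \cite{LFT2}, \(\zeta^k\) is a subgradient of \(|\cdot|_H\) at \(w^k\), and \(w^{k+1}\) maximizes \(\zeta^k\) on \(\{|\cdot|_J\le1\}\). If \(w^0\in\dom J\setminus\{0\}\), then \(u^k=w^k/|w^k|_H\) satisfies \eqref{eq:Hbound} and \eqref{eq:Jbound}, and \(w^k=u^k/|u^k|_J\) for \(k\ge1\). Under \eqref{eq:C}, the proof of (i) therefore also gives the conclusion of \cite[Proposition~2.3]{LFT2}, without the Radon--Riesz assumption on the dual space made there.
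\end{remark}

\subsection{Role of the assumptions}\label{sect:assumptions}

In \cite[Section~3]{LFT}, the space \((X,|\cdot|_J)\) is assumed to be reflexive and to embed compactly into \((X,|\cdot|_H)\). This implies \eqref{eq:C}, also if the target is replaced by its completion. Indeed, a sequence in the closed unit ball of \(|\cdot|_J\) has a subsequence converging weakly to a point of that ball, and a compact operator turns weak convergence into norm convergence. Hence Theorem~\ref{thm:conv}(i) always applies.

It is further assumed there that \((X,|\cdot|_H)\) is a reflexive Banach space. If \(X\) itself is complete in both norms, they are equivalent by the open mapping theorem. The identity of \(X\) is then compact, so \(X\) is finite-dimensional and Theorem~\ref{thm:conv}(ii) applies. This proves \cite[Theorem~2]{LFT} as literally stated.

The application to \(W_0^{1,p}(\Omega)\subset L^p(\Omega)\) in \cite[Section~3.1]{LFT} shows that the completion of \((X,|\cdot|_H)\) is meant. In that application \(|\cdot|_J\) is uniformly convex, so (ii) applies again. In general, the original proof infers strong convergence in \(|\cdot|_J\) from weak convergence and convergence of the norms, which is the Radon--Riesz property. We now show that this hypothesis cannot be dropped, even if \(|\cdot|_H\) comes from an inner product and the iteration involves no choices.

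\begin{proposition}[Failure of convergence in the energy norm]\label{prop:counter}
Let \(1<p<\infty\). There are a reflexive Banach space \((X,|\cdot|_J)\), compactly embedded into a Hilbert space with norm \(|\cdot|_H\), and an initial vector \(u^0\) such that the iterates of \eqref{eq:ipm} are uniquely determined and have no subsequence converging in \(|\cdot|_J\).
\end{proposition}

\begin{proof}
Let \(X=\R^2\times\ell^2\) with its standard Hilbert norm \(\|\cdot\|_X\), and let \(e_0,e_1,\dots\) be the unit vectors of \(\ell^2\). With \(t_k=2^{-k-1}\), set
\[
|(a,b,z)|_H^2=a^2+b^2+\frac1{25}\sum_{k\ge0}t_k^2z_k^2,
\qquad w_k=(1-t_k^2,\,t_k,\,e_k),
\]
and denote the inner product of \(|\cdot|_H\) by \((\cdot,\cdot)_H\). Note that \(|w_k|_H\le\|w_k\|_X\le\sqrt2\). Let \(B\) be the closed convex hull in \((X,\|\cdot\|_X)\) of
\[
S=\{\pm w_j: j\ge0\}\cup\{x:\|x\|_X\le\tfrac14\},
\]
and let \(|\cdot|_J\) be the norm with unit ball \(B\). It is equivalent to \(\|\cdot\|_X\), so \((X,|\cdot|_J)\) is reflexive. The embedding into the completion of \((X,|\cdot|_H)\) is compact because \(t_k\to0\).

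We claim that \(w_{k+1}\) is the only maximizer of \((w_k,\cdot)_H\) on \(B\). Writing \(t=t_k\le\frac12\), we have
\[
(w_k,w_j)_H=\varphi(t_j)+\delta_{jk}\frac{t^2}{25},\qquad \varphi(s)=(1-t^2)(1-s^2)+ts .
\]
The concave parabola \(\varphi\) has its vertex at \(\frac{t}{2(1-t^2)}\in[\frac t2,t]\), and
\[
\varphi(t/2)-\varphi(t)=\frac{t^2(1-3t^2)}4\ge\frac{t^2}{16}>\frac{t^2}{25}.
\]
The functional \((w_k,\cdot)_H\) equals \(\varphi(t/2)\) at \(w_{k+1}\). At \(w_j\) it is at most \(\varphi(t)+t^2/25\) if \(j\le k\), and at most \(\varphi(t/4)\) if \(j\ge k+2\). It is negative at each \(-w_j\), and it is at most \(\sqrt2/4<\frac34\le\varphi(0)\) on the small ball. So its supremum over \(S\setminus\{w_{k+1}\}\), and hence over the closed convex hull \(K\) of that set, is strictly less than \(\varphi(t/2)\). Since \(K\) is closed, bounded, and convex, the convex hull of \(K\cup\{w_{k+1}\}\) is closed and equals \(B\). The claim follows.

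Start from \(u^0=w_0/|w_0|_H\). In each step \(\zeta^k=(u^k,\cdot)_H\), and by Lemma~\ref{lem:sub} the vector \(u^{k+1/2}/|u^{k+1/2}|_J\) maximizes \(\zeta^k\) on \(B\). By induction, \(u^k=w_k/|w_k|_H\) for all \(k\). Comparing \(e_k\)-coordinates gives \(\|u^k-u^j\|_X\ge1/\sqrt2\) for \(j\neq k\), so no subsequence converges in \(|\cdot|_J\).
\end{proof}

\section{Conclusion}\label{sect:conclusion}

Both theorems become short once an eigenvector is viewed as a contact point of \(J\) and \(\lambda H\). Fenchel conjugation preserves contact, which is the duality theorem. For homogeneous \(J\) with compact sublevel sets, the dual iterates of the inverse power method build a common minorant that forces contact at every cluster point. The geometry of the energy space enters only in the passage to convergence in \(|\cdot|_J\), where reflexivity together with the Radon--Riesz property suffices and reflexivity alone does not.

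\end{document}
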